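\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\nul}{\text{\o}}

\begin{document}
\title{Stable matchings in balanced firm-worker hypergraphs:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang (2022) proved that a finite many-to-one market has a stable matching whenever its firm-worker hypergraph is free of nontrivial odd-length cycles. The result covers markets with transferable utilities and discrete markets with strict preferences. We prove both cases from Brouwer's theorem on a cube and an exchange of two colors. The proof uses no Scarf's lemma, linear programming duality, integral polytopes, or continuum economy. It also gives Huang's stronger statement for discrete markets, which excludes only some of these cycles.
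\end{abstract}

\section{Introduction}

Two-sided matching is studied in two standard models. In the first, which goes back to the assignment game of \cite{SS71}, utility is transferable through wages. In the second, which goes back to \cite{GS62}, agents only rank their possible partners. Substitutable demands guarantee a stable matching in both (\citealp{KC82}; \citealp{RS90}), but complementarities can destroy it. The following market, due to \cite{CKK19}, has no stable matching.
\begin{equation}\label{market}
\begin{aligned}
&f_1:\ \{w_1,w_2\}\succ\emptyset &\qquad\qquad& w_1:\ f_1\succ f_2\\
&f_2:\ \{w_1\}\succ\{w_2\}\succ\emptyset && w_2:\ f_2\succ f_1
\end{aligned}
\end{equation}
The coalitions that can form here are $\{f_1,w_1,w_2\}$, $\{f_2,w_1\}$, and $\{f_2,w_2\}$. They are the edges of the market's \textbf{firm-worker hypergraph}, and they form an odd cycle through $w_1$, $w_2$, and $f_2$. The cycle is called nontrivial because none of its edges contains three of its vertices. A hypergraph with no nontrivial odd-length cycle is \textbf{balanced} (\citealp{B70}).

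\cite{H22} showed that, in either model, a market with a balanced firm-worker hypergraph has a stable matching. This paper gives a short proof of that result, in the same generality. The only theorem we quote is Brouwer's: \emph{a continuous map from a cube $[0,K]^n$ to itself has a fixed point}.

The proof rests on two lemmas. The first finds aspiration levels at which the demand for each agent's time is exactly one. The second selects a partition of the agents from the coalitions with positive demand. Each model is then handled by writing down one demand function (Theorems \ref{thm_TU} and \ref{thm_D}). One more paragraph gives Huang's stronger result for discrete markets (Proposition \ref{prop}). We also shorten the proof of Huang's application to specialized firms and workers (Theorem \ref{thm_app}).

\subsection{Related literature}

Huang treats the two models with different tools. Transferable utilities are handled by linear programming duality. Discrete matching is handled by the existence theorem of \cite{CKK19} for a continuum of workers, followed by the integer feasibility program of \cite{H23a}. Both arguments end with the theorem that a balanced matrix defines an integral polytope (\citealp{B72}; \citealp{FHO74}).

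The shortest earlier route that we know, indicated in \cite{H22,H23b}, applies the lemma of \cite{S67} to obtain a dominating vertex of this polytope and then invokes the same integrality theorem. Arguments of this kind appear in \cite{KW82}, \cite{AH98}, \cite{AF03}, and \cite{BF16}. \cite{KP09,KP10} simplified them by using a polyhedral form of Sperner's lemma in place of Scarf's pivoting, but their method still needs the integrality theorem. These proofs are brief once a dominating-vertex theorem and an integrality theorem are granted. We grant neither. We never look for a vertex, so we need no pivoting, no perturbation of a degenerate polytope, and no polarity. Demand function (\ref{demand_D}) yields an exact fractional stable matching from a single fixed point, without a limit. It also yields Proposition \ref{prop}, for which Huang relied on the continuum economy rather than on Scarf's lemma.

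Several ingredients are borrowed. Treating aspirations as prices for the players' time goes back to \cite{C67} and \cite{Be83}, and Lemma \ref{lem_clear} is an instance of the Poincar\'e--Miranda theorem. Fixed-point proofs of Scarf's core theorem were given by \cite{SV91} and \cite{KY94}, and \cite{SNL26} obtain stable fractional matchings from a market equilibrium with random budgets. Our rule for breaking workers' ties is that of \cite{K10}, also used in \cite{H23b}.

The statement of Lemma \ref{lem_part} is known. It follows from the integrality theorem, and also from the edge-coloring theorem that \cite{B73} derived from the two-colorability of balanced hypergraphs. We prove it directly, with the exchange that \cite{K16} used for bipartite graphs. Related recoloring arguments for hypergraphs are in \cite{CE90} and \cite{dW05}. \cite{ST09} used Berge's coloring theorem to prove, without linear programming, the min-max equality that underlies Theorem \ref{thm_TU}. Our contribution is the proof as a whole and the demand functions that make it short. The theorems are Huang's.

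Some use of a fixed point is to be expected. \cite{Cs26} shows that finding a stable matching in a balanced hypergraph is PPAD-hard, and this carries over to discrete firm-worker markets by giving each edge its own firm. A proof by a polynomial-time procedure such as deferred acceptance is therefore unlikely.

\subsection{Aspirations and cyclic structure}

Suppose that each agent announces an aspiration level, and that each coalition responds by demanding some amount of its members' time. We design the demands to have two properties. A coalition that can give all its members more than they ask demands more than one unit. A coalition that falls clearly short demands nothing. Each agent has one unit to supply. When the market for time clears, no coalition can therefore beat the aspirations, and every coalition in use nearly meets them. In a discrete market we measure aspirations in ranks, and a shortfall of less than one rank does no harm.

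It remains to arrange the time shares into a timetable in which each agent attends exactly one coalition each day. Any single day is then a stable matching. The days are the colors in Lemma \ref{lem_part}. An agent's clash can be repaired by exchanging some meetings between two days, unless a nontrivial odd-length cycle stands in the way.

In market (\ref{market}), for instance, demands (\ref{demand_D}) clear when $f_1$ has aspiration $1/2$ and the other agents have aspiration $3/2$. Each of the three edges receives half a unit of time, and $f_1$ is alone half of the time. The three edges meet pairwise, so no timetable exists.

\section{Matching with transferable utilities}\label{sec_TU}

Let $F$ and $W$ be finite sets of firms and workers, let $N=F\cup W$, and let $\nul$ stand for unemployment. Firm $f$ has a collection $\mathcal A_f$ of nonempty acceptable sets of workers and a valuation $v_f:\mathcal A_f\cup\{\emptyset\}\to\mathbb R$. Worker $w$ has a set $A_w$ of acceptable firms and a valuation $v_w:A_w\cup\{\nul\}\to\mathbb R$. We normalize $v_f(\emptyset)=v_w(\nul)=0$. At wages $p\in\mathbb R^W$, firm $f$ obtains $v_f(S)-\sum_{w\in S}p_w$ from hiring $S$, and worker $w$ obtains $v_w(f)+p_w$ from working for $f$.

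An \textbf{assignment} $\mu$ gives each worker an employer $\mu(w)\in F\cup\{\nul\}$, and we write $\mu(f)=\{w:\mu(w)=f\}$. A \textbf{matching} is a pair $(\mu,p)$ in which unemployed workers have wage zero.

\begin{definition}
A matching $(\mu,p)$ is \textbf{stable} if
\begin{itemize}
\item[(i)] every agent is unmatched or acceptably matched, and has nonnegative utility;
\item[(ii)] there are no firm $f$, set $S\in\mathcal A_f\cup\{\emptyset\}$ of workers who find $f$ acceptable, and wages $p'$ such that $f$ hiring $S$ at $p'$ makes all of $\{f\}\cup S$ weakly better off and some member strictly better off.
\end{itemize}
\end{definition}

The firm-worker hypergraph has vertex set $N$ and edges $\{f\}\cup S$ for $f\in F$ and $S\in\mathcal A_f$. A \textbf{cycle} of length $k\ge2$ in a hypergraph is a sequence $(j^1,E^1,\dots,j^k,E^k,j^1)$ of distinct vertices $j^s$ and distinct edges $E^s$ with $j^s,j^{s+1}\in E^s$, where indices are read modulo $k$. It is a \textbf{nontrivial odd-length cycle} if $k$ is odd and each $E^s$ contains exactly two of $j^1,\dots,j^k$. A singleton is never an edge of a cycle.

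\begin{theorem}[\citealp{H22}]\label{thm_TU}
Every market with transferable utilities whose firm-worker hypergraph contains no nontrivial odd-length cycle has a stable matching.
\end{theorem}

We first prove the two lemmas that serve both models.

\begin{lemma}\label{lem_clear}
Let $\mathcal C$ be a family of nonempty subsets of $N$ that includes all singletons, and let $K>0$. For $C\in\mathcal C$, let $d_C:[0,K]^N\to[0,\infty)$ be continuous. Suppose that $d_{\{i\}}(t)\ge1$ when $t_i=0$, and that $d_C(t)=0$ when $t_i=K$ for some $i\in C$. Then some $t\in[0,K]^N$ satisfies
\begin{equation}\label{clear}
\sum_{C\ni i}d_C(t)=1\qquad\text{for all }i\in N.
\end{equation}
\end{lemma}

\begin{proof}
Let $z_i(t)=\sum_{C\ni i}d_C(t)-1$. By Brouwer's theorem, the map that replaces each $t_i$ by the point of $[0,K]$ nearest to $t_i+z_i(t)$ has a fixed point $t$. If $z_i(t)>0$, then $t_i=K$, which gives $z_i(t)=-1$. If $z_i(t)<0$, then $t_i=0$, which gives $z_i(t)\ge0$. Hence $z_i(t)=0$.
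\end{proof}

Given such a $t$, we call a coalition $C$ \textbf{active} if $d_C(t)>0$. Notice that (\ref{clear}) forces $d_C(t)\le1$ for every $C\in\mathcal C$.

\begin{lemma}\label{lem_part}
Let $\mathcal B$ be a family of nonempty subsets of $N$ with weights $x_C>0$ such that $\sum_{C\ni i}x_C=1$ for all $i\in N$. If $(N,\mathcal B)$ has no nontrivial odd-length cycle, then some members of $\mathcal B$ partition $N$.
\end{lemma}

\begin{proof}
The equations have integer coefficients, so their rational solutions are dense in their real solutions. We may thus take the weights to be positive rationals, with common denominator $q$. Make $qx_C$ copies of each $C$, so that every agent lies in exactly $q$ copies.

Number the agents $1,\dots,n$. Given a coloring of the copies with $q$ colors, let $m_i$ be the number of colors missing from the copies that contain $i$. Thus $m_i=0$ means that $i$ lies in exactly one copy of each color. Choose a coloring for which $(m_1,\dots,m_n)$ is lexicographically smallest. If this vector is zero, the copies of any one color partition $N$.

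Otherwise, let $j$ be the first agent with $m_j>0$. Some color, say blue, is missing at $j$, and so another, say red, occurs at least twice at $j$. Each agent $i<j$ lies in exactly one red copy and one blue copy. Join these two copies by a link labeled $i$. This defines a bipartite multigraph on the red and blue copies.

Consider the connected component of a red copy containing $j$. Exchanging red and blue on this component keeps $m_i=0$ for all $i<j$. If no other copy in the component contained $j$, then $j$ would gain blue without losing red, and $m_j$ would fall. Hence some path joins two different copies containing $j$. Let $E^1,\dots,E^k$ be a shortest such path. Its ends are red and its colors alternate, so $k$ is odd and $k\ge3$.

Put $j^1=j$, and for $2\le s\le k$ let $j^s$ be the label of the link from $E^{s-1}$ to $E^s$. These agents are distinct. On the path, a label lies only in the two copies it links, and $j$ lies only in $E^1$ and $E^k$ because the path is shortest. So $E^s$ contains $j^s$, $j^{s+1}$, and no other of these agents. In particular, the $E^s$ are distinct sets, and $(j^1,E^1,\dots,j^k,E^k,j^1)$ is a nontrivial odd-length cycle, a contradiction.
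\end{proof}

We write $[a]^+=\max\{a,0\}$ and $t(C)=\sum_{i\in C}t_i$.

\begin{proof}[Proof of Theorem \ref{thm_TU}]
Let $\mathcal C$ consist of the singletons and of the edges $\{f\}\cup S$ in which every worker finds $f$ acceptable. Put $V(\{i\})=0$, $V(\{f\}\cup S)=v_f(S)+\sum_{w\in S}v_w(f)$, and $K=1+\max_{C\in\mathcal C}V(C)$. For each positive integer $\ell$, the demands
\begin{equation}\label{demand_TU}
d_C(t)=\big[\,1+\ell\,\big(V(C)-t(C)\big)\big]^+
\end{equation}
satisfy the hypotheses of Lemma \ref{lem_clear}, which gives a point $t^\ell$.\footnote{In this model even Brouwer's theorem can be avoided. The function $t(N)+\frac1{2\ell}\sum_Cd_C(t)^2$ has gradient $-z(t)$, so any of its minimizers on the cube is a fixed point of the map in Lemma \ref{lem_clear}.} Lemma \ref{lem_part} gives a partition $\mathcal P^\ell$ of $N$ into active coalitions. Since $d_C(t^\ell)\le1$ on $\mathcal C$ and $d_C(t^\ell)>0$ on $\mathcal P^\ell$,
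\[
t^\ell(C)\ge V(C)\ \text{ for } C\in\mathcal C,\qquad t^\ell(C)<V(C)+1/\ell\ \text{ for } C\in\mathcal P^\ell.
\]
Along a subsequence, $\mathcal P^\ell$ is a fixed partition $\mathcal P$ and $t^\ell$ converges to some $t\ge0$. Then $t(C)\ge V(C)$ on $\mathcal C$, with equality on $\mathcal P$.

Let $\mu$ assign workers to firms according to $\mathcal P$, and set $p_w=t_w-v_w(\mu(w))$. By the equalities on $\mathcal P$, unemployed workers have wage zero and every agent $i$ has utility $t_i\ge0$. At any wages, a deviating coalition $C\in\mathcal C$ obtains total utility $V(C)\le t(C)$, so it cannot block. Thus $(\mu,p)$ is stable.
\end{proof}

\section{Discrete matching}

Now there are no wages, and a matching is an assignment $\mu$. Worker $w$ has a strict order $\succ_w$ on $F\cup\{\nul\}$, and firm $f$ has a strict order $\succ_f$ on the subsets of $W$. The corresponding weak orders are $\succeq_w$ and $\succeq_f$. Let $\Ch_f(S)$ be the subset of $S$ that $f$ likes best. A nonempty set $S$ is \textbf{acceptable} to $f$ if $S\succ_f\emptyset$, and \textbf{satisfactory} to $f$ if $\Ch_f(S)=S$. Any nonempty set of the form $\Ch_f(S)$ is satisfactory, and satisfactory sets are acceptable. In this model, the edges of the firm-worker hypergraph are the sets $\{f\}\cup S$ with $S$ satisfactory to $f$.

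\begin{definition}
A matching $\mu$ is \textbf{individually rational} if $\mu(w)\succeq_w\nul$ for all $w$ and $\Ch_f(\mu(f))=\mu(f)$ for all $f$. A pair $(f,S)$ with $f\in F$ and $S\subseteq W$ \textbf{blocks} $\mu$ if $S\succ_f\mu(f)$ and $f\succeq_w\mu(w)$ for all $w\in S$. An individually rational matching that no pair blocks is \textbf{stable}.
\end{definition}

\begin{theorem}[\citealp{H22}]\label{thm_D}
Every discrete market whose firm-worker hypergraph contains no nontrivial odd-length cycle has a stable matching.
\end{theorem}

We prove Huang's stronger statement, which contains Theorem \ref{thm_D}. Call a cycle \textbf{ordered} if $\Ch_f(S\cup S')\in\{S,S'\}$ whenever $\{f\}\cup S$ and $\{f\}\cup S'$ are edges of the cycle with the same firm $f$.

\begin{proposition}[\citealp{H22}]\label{prop}
Every discrete market whose firm-worker hypergraph contains no ordered nontrivial odd-length cycle has a stable matching.
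\end{proposition}

\begin{proof}
Let $\mathcal C$ consist of the singletons and of the edges $\{f\}\cup S$ with $f\succ_w\nul$ for all $w\in S$. Each agent strictly ranks the coalitions of $\mathcal C$ that contain it, with its singleton last. A firm follows its preference. A worker compares coalitions by their firms, and ranks two coalitions of the same firm as that firm does. Let $r_i(C)$ be the number of coalitions that $i$ ranks below $C$, and put
\begin{equation}\label{demand_D}
d_C(t)=\Big[\,1+\min_{i\in C}\big(r_i(C)-t_i\big)\Big]^+ .
\end{equation}
Since $r_i(\{i\})=0$ and $r_i(C)\le|\mathcal C|-1$, Lemma \ref{lem_clear} applies with $K=|\mathcal C|$. At the resulting point $t$,
\begin{equation}\label{key}
\text{no $C\in\mathcal C$ is ranked by each $i\in C$ above some active coalition $D_i\ni i$.}
\end{equation}
Indeed, $d_{D_i}(t)>0$ gives $r_i(D_i)+1>t_i$. Such a $C$ would thus have $r_i(C)\ge r_i(D_i)+1>t_i$ for all $i\in C$, and so $d_C(t)>1$, contrary to (\ref{clear}).

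Let $\{f\}\cup S$ and $\{f\}\cup S'$ be active edges, and let $R=\Ch_f(S\cup S')$. Then $R\succeq_fS\succ_f\emptyset$ and $R\subseteq S\cup S'$, so $\{f\}\cup R\in\mathcal C$. If $R\notin\{S,S'\}$, then $f$ prefers $R$ to both sets. Each member of $\{f\}\cup R$ then belongs to one of the two active edges and ranks $\{f\}\cup R$ above it, contrary to (\ref{key}). Hence every cycle of active coalitions is ordered. (This paragraph is not needed for Theorem \ref{thm_D}.)

The active coalitions therefore form no nontrivial odd-length cycle, and by Lemma \ref{lem_part} some of them partition $N$. The corresponding matching $\mu$ is individually rational by the definition of $\mathcal C$. Suppose that $(f,S)$ blocks $\mu$, and let $R=\Ch_f(S)$. Then $R\succ_f\mu(f)\succeq_f\emptyset$ and $f\succeq_w\mu(w)\succeq_w\nul$ for all $w\in R$, so $\{f\}\cup R\in\mathcal C$. Firm $f$ ranks this coalition above its coalition in the partition. So does each $w\in R$, who either prefers $f$ to $\mu(w)$ or already works for $f$ and follows its ranking. This contradicts (\ref{key}). Thus $\mu$ is stable.
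\end{proof}

\begin{example}
Consider the market
\[
\begin{aligned}
&f_1:\ \{w_1\}\succ\{w_2\}\succ\emptyset &\qquad\qquad& w_1:\ f_2\succ f_1\succ\nul\\
&f_2:\ \{w_2\}\succ\{w_1\}\succ\emptyset && w_2:\ f_1\succ f_2\succ\nul
\end{aligned}
\]
Each firm-worker pair has rank $2$ for one member and rank $1$ for the other. When all aspirations equal $3/2$, each pair demands $1/2$ and each singleton demands $0$, so (\ref{clear}) holds. The four active pairs form an even cycle. Coloring them alternately red and blue gives the two stable matchings.
\end{example}

\section{Application}

\cite{H22} applies the existence theorems to the following setting. A \textbf{technology roadmap} is a tree with directed arcs in which each vertex $u$, called a technology, requires a set $W^u$ of workers. A \textbf{technology path} is a directed path in the tree, possibly a single vertex.

\begin{definition}
Worker $w$ is a \textbf{specialist} if the technologies that require her induce a technology path $P^w$. The firms are \textbf{specialized} if there are vertex-disjoint technology paths $P^f$, $f\in F$, such that each acceptable set of $f$ equals $W^u$ for some $u$ on $P^f$.
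\end{definition}

\begin{theorem}[\citealp{H22}]\label{thm_app}
In either model, suppose that some technology roadmap makes all workers specialists and the firms specialized. Then the firm-worker hypergraph contains no nontrivial odd-length cycle.
\end{theorem}

By Theorems \ref{thm_TU} and \ref{thm_D}, such markets have stable matchings. Huang proves Theorem \ref{thm_app} by an induction over growing subtrees, which shows that directions alternate along the cycle. The Appendix reads this alternation off a single closed walk.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm_app}}

Let $(j^1,E^1,\dots,j^k,E^k,j^1)$ be a cycle in which each edge contains exactly two vertices of the cycle. We show that $k$ is even. For $E^s=\{f\}\cup S$, choose $u_s$ on $P^f$ with $W^{u_s}=S$. An agent $j$ belongs to $E^s$ if and only if $u_s$ lies on $P^j$. For workers this is the definition of $P^j$, and for firms it follows from disjointness. In particular, $u_1,\dots,u_k$ are distinct.

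Let $Q_s$ be the path in the tree from $u_{s-1}$ to $u_s$. Both of its ends lie on $P^{j^s}$, so all of it does. Hence $Q_s$ runs either along all of its arcs or against all of them.

The only vertices of the cycle in $E^s$ are $j^s$ and $j^{s+1}$, so $u_s$ lies only on $Q_s$ and $Q_{s+1}$. The closed walk $Q_1\cdots Q_k$ thus visits $u_s$ exactly once. It leaves $u_s$ by the arc on which it arrived, since otherwise the rest of the walk would join two different neighbors of $u_s$ while avoiding $u_s$, which is impossible in a tree. So one of $Q_s$ and $Q_{s+1}$ runs along its arcs and the other runs against them. The two types alternate around the cycle, and $k$ is even. \qed

\end{document}
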